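# Uniform Resource Pooling for Rank-Based Multiserver Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank policy gives each job a priority that changes as the job is served. With one server and Poisson arrivals, such policies can be analyzed exactly. With $k$ servers, known results cover monotonic rank functions and a few special policies, such as SRPT and Gittins.

We analyze rank policies without assuming monotonicity. Throughout, $k$ is fixed, ties are broken by arrival order, and a job's rank increases only through finitely many jumps, which may be arbitrarily small. For the M/G/$k$ with finite-variance job sizes, we show that $k$ slow servers and one fast server give jobs nearly the same response times. In heavy traffic, the expected absolute difference is negligible relative to the mean response time, *uniformly over all rank policies*. Replacing a rank function by its running maximum also has a negligible effect.

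We prove an analogous result for *arbitrary arrival sequences, at every point in time*, when job sizes are i.i.d. and atomless with finite twelfth moment. Under these assumptions and standard regularity of the Gittins rank, it follows that Gittins and monotonic Gittins, with finely rounded ranks, are asymptotically optimal on $k$ servers whenever the expected queue is long.

## 1 Introduction

Many scheduling policies can be described by a *rank function*, which maps the service a job has received to its priority. Examples include first-come, first-served (FCFS), shortest remaining processing time (SRPT), shortest expected remaining processing time (SERPT), the Gittins policy, and policies that use size estimates or restrict preemption. The SOAP analysis [2] gives the M/G/1 response time of all of them.

No comparable theory exists for multiple servers. Grosof, Scully, and Harchol-Balter [3] compare the M/G/$k$ to the M/G/1 under SRPT and a few related policies. Scully, Grosof, and Harchol-Balter [1] extend the comparison to *monotonic* rank functions and use it to prove heavy-traffic optimality of monotonic Gittins (M-Gittins) for a class of finite-variance distributions.

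They also explain why their method stops there [1, Appendix A]. While a tagged job is on one server, a job of worse rank can use another server, move past a peak of its rank function, and overtake the tagged job. This can happen repeatedly, and it has no single-server counterpart. Later work handles Gittins through an identity specific to the Gittins rank [4, 5, 6]. This leaves a basic question open:

> *Does a busy $k$-server queue behave like a single fast server under every rank policy, or only under specially structured ones?*

We show that no special structure is needed. Instead of bounding how often one job can be overtaken, we bound how many jobs can be vulnerable to overtaking at once. Our contributions are as follows.

- In the M/G/$k$ with finite-variance sizes, we approximate response times by an explicit single-server quantity. The approximation is job by job, in mean absolute error, and uniform over policies (Theorem 3.1).
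- For atomless sizes with finite twelfth moment, we approximate the set of jobs in the system at any time, for any arrival sequence (Theorem 3.2).
- Both approximations depend only on the running maximum of the rank function. We deduce asymptotic optimality of finely rounded Gittins and M-Gittins in both settings, assuming a regular Gittins rank function (Theorem 3.3).

Section 3 states these results and discusses prior work. Section 4 reduces them to four propositions, which Sections 5–8 prove.

## 2 Preliminaries

There are $k$ servers, each of speed $1/k$. A job uses at most one server at a time, and preemption is free. Jobs are indexed in order of arrival. Job $i$ arrives at time $t_i$ and has size $X_i>0$. Its *age* is the service it has received.

### 2.1 Rank Policies

Job $i$ has a *rank path* $r_i:[0,X_i)\to\mathbb R$, giving its rank at each age. The *types* $(X_i,r_i)$ are i.i.d. and independent of the arrival times. We assume that $r_i$ is right-continuous and that $[0,X_i)$ splits into finitely many intervals $[a,b)$, on each of which $r_i$ is nonincreasing.

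Given the size distribution $X$, a *rank policy* $\pi$ is a choice of type distribution. Ranks may therefore depend on size, class, size estimates, or information revealed during service. The system $\pi$-$k$ serves the $k$ jobs of least rank, breaking ties in favor of the smaller index. If fewer than $k$ jobs are present, it serves them all.

The *monotonic envelope* M-$\pi$ uses the rank paths $a\mapsto\max_{b\le a}r_i(b)$. Whenever we compare systems, they receive the same jobs at the same times.

A continuously increasing rank, as in the foreground-background policy, forces jobs to share servers. Such policies are understood as limits of finer and finer staircases. None of our constants depends on the number of steps (see Remark 3.4).

### 2.2 Age Cutoffs and Waiting Time

Let $w_j=\max_a r_j(a)$ be the *worst rank* of job $j$. As in [1], for $r\in\mathbb R\cup\{\infty\}$ we define the *new job* and *old job age cutoffs*
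$$y_i(r)=\inf\{a:r_i(a)\ge r\},\qquad z_i(r)=\inf\{a:r_i(a)>r\}.$$
A cutoff equals $X_i$ if there is no such age. Thus $y_i(r)\le z_i(r)\le X_i$, and both cutoffs are nondecreasing in $r$. For $s,t\ge t_j$, let
$$
\begin{aligned}
W_j(r)&=\max_{l\le j}\Big(\sum_{l\le i<j}z_i(r)-(t_j-t_l)\Big),\\
V_j^r(s)&=W_j(r)+\sum_{i>j,\ t_i<s}y_i(r)-(s-t_j),\\
G_j^r(t)&=\min_{t_j\le s\le t}V_j^r(s).
\end{aligned}
$$
Here $W_j(r)$ is the work that job $j$ finds in a single-server queue with sizes $z_i(r)$. For fixed $r$, all three quantities are independent of job $j$'s type.

**Definition 2.1.** The *waiting time* of job $j$ is
$$Q_j=\min\{u\ge0:V_j^{w_j}(t_j+u)\le0\}.$$
The *waiting set* at time $t$ is
$$\mathcal Q(t)=\{j:t_j\le t<t_j+Q_j\}=\{j:t_j\le t,\ G_j^{w_j}(t)>0\}.$$

Waiting times do not depend on $k$, and they are the same for $\pi$ and M-$\pi$. We write $T_j^{\pi\text{-}k}$ for the response time of job $j$ and $\mathcal N^{\pi\text{-}k}(t)$ for the set of jobs present at time $t$.

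### 2.3 Poisson Arrivals

In the M/G/$k$, the arrival rate is $\lambda$ and the load is $\rho=\lambda\mathbf E[X]<1$. We drop the subscript $j$ for a job arriving in steady state, which exists by Lemma 6.1. Define
$$A(r)=\frac1{1-\lambda\mathbf E[y(r)]},\qquad B(r)=\frac1{1-\lambda\mathbf E[z(r)]},\qquad \tau(r)=\frac\lambda2\mathbf E[z(r)^2].$$
The Pollaczek–Khinchine and busy period formulas give
$$\mathbf E[Q]=\mathbf E[q(w)],\qquad\text{where } q(r)=\tau(r)A(r)B(r).\tag{2.1}$$
For monotonic age-based policies, this is the mean waiting time formula of [1, 9].

## 3 Main Results

Our first result covers every rank policy in the M/G/$k$.

**Theorem 3.1.** *Fix $k$ and a size distribution with $\mathbf E[X^2]<\infty$. For every $\varepsilon>0$ there is a constant $C$ such that, for every rank policy $\pi$ and every load $\rho\in[1/2,1)$,*
$$\mathbf E\big|T^{\pi\text{-}k}-Q\big|\le\varepsilon\,\mathbf E[Q]+C.$$
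*Moreover, $\inf_\pi\mathbf E[Q]\to\infty$ as $\rho\to1$. Consequently,*
$$\lim_{\rho\to1}\ \sup_\pi\ \frac{\mathbf E\big|T^{\pi\text{-}k}-T^{\pi\text{-}1}\big|+\mathbf E\big|T^{\pi\text{-}k}-T^{\text{M-}\pi\text{-}1}\big|}{\mathbf E[T^{\pi\text{-}1}]}=0.$$

In particular, (2.1) is the exact leading term of mean response time under every rank policy, even one tuned to the load. Finite variance is the weakest assumption under which all the single-server means are finite, as FCFS shows.

Our second result makes no assumption about the arrival times.

**Theorem 3.2.** *Fix $k$ and an atomless size distribution with $\mathbf E[X^{12}]<\infty$. For every $\varepsilon>0$ there is a constant $C$ such that, for every rank policy $\pi$, every finite sequence of arrival times, and every time $t$,*
$$\mathbf E\big|\mathcal N^{\pi\text{-}k}(t)\,\triangle\,\mathcal Q(t)\big|\le\varepsilon\,\mathbf E|\mathcal Q(t)|+C.$$

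Here $\triangle$ denotes symmetric difference. So whenever the expected queue is long, the systems $\pi$-$k$, $\pi$-$1$, and M-$\pi$-$1$ contain almost the same jobs. By conditioning, the theorem applies to any locally finite arrival process that is independent of the types and feeds an initially empty system. This includes batch, Markov-modulated, and long-range dependent arrivals, as well as periods of overload.

We turn to optimal scheduling with unknown sizes. The Gittins rank function is
$$r^{\mathrm G}(a)=\inf_{b>a}\frac{\mathbf E[\min\{X,b\}-a\mid X>a]}{\mathbf P(X\le b\mid X>a)}.$$
Call $X$ *regular* if it is atomless and $r^{\mathrm G}$ is positive, continuous, and piecewise monotonic. This holds under the standing assumptions of [1].

For $\beta>1$, let Gittins$_\beta$ use the right-continuous version of $r^{\mathrm G}$ rounded up to an integer power of $\beta$. Let M-Gittins$_\beta$ be its monotonic envelope. A policy is *nonclairvoyant* if it learns about a job's size only by serving the job and seeing whether it completes. It may know the size distribution and all future arrival times, and it may use any servers of total speed $1$.

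**Theorem 3.3.** *Fix $k$ and a regular size distribution. Let $\pi$ be Gittins$_\beta$ or M-Gittins$_\beta$.*

*(a) If $\mathbf E[X^2]<\infty$, then in the M/G/$k$, as $\rho\to1$ and uniformly in $\beta$,*
$$\mathbf E[T^{\pi\text{-}k}]\le(1+o(1))\,\beta\,\mathbf E[T^{\text{Gittins-}1}].$$

*(b) If $\mathbf E[X^{12}]<\infty$, then for every $\varepsilon>0$ there is a constant $C$ such that, for every $\beta$, every finite arrival sequence, every time $t$, and every nonclairvoyant policy $\sigma$,*
$$\mathbf E|\mathcal N^{\pi\text{-}k}(t)|\le(1+\varepsilon)\,\beta\,\mathbf E|\mathcal N^\sigma(t)|+C.$$

Since $C$ does not depend on $\beta$, we may take $\beta$ arbitrarily close to $1$.

**Remark 3.4.** Uniformity lets these comparisons pass to limits of rank policies whose response times converge jointly in distribution. In the M/G/$k$, apply Fatou's lemma to the differences. The single-server means converge because the response times are bounded by an integrable residual busy period. For a finite arrival sequence, use bounded convergence at any $t$ that is almost surely not a completion time.

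### 3.1 Relationship to Prior Work

*Multiserver analysis.* Heavy-traffic comparisons with a single server are known for FCFS [7], for policies that stay close to FCFS order [8], and for SRPT and some of its relatives [3].

The closest result to Theorem 3.1 is the upper bound of [1] for monotonic age-based policies. It includes an "inflated residence time," which can be infinite even for light-tailed sizes. Theorem 3.1 removes the monotonicity requirement, needs only finite variance, and compares individual response times in both directions. To our knowledge, it is the first multiserver analysis of general nonmonotonic rank policies. We know of no earlier counterpart of Theorem 3.2.

*Optimal scheduling.* In [1], M-Gittins is shown to be heavy-traffic optimal under additional conditions on the tail or hazard rate. Gittins is heavy-traffic optimal in the M/G/$k$ when $\mathbf E[X^2\log^+X]<\infty$ [4, 5]. Hong and Scully [6] extend this to renewal arrivals with bounded mean residual interarrival time, under a stability assumption.

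Theorem 3.3(a) is a modest addition to these results. For unrounded Gittins, its conclusion also follows from the additive bound in [5] and our Proposition 4.2. Theorem 3.3(b) goes further. It assumes more about sizes, but it needs neither independent interarrival times, stationarity, nor stability.

*Techniques.* Worst ranks and age cutoffs come from [1, 2, 9], and the distinction between times with few and many relevant jobs comes from [3]. Paying for $O(k)$ jobs per priority class is a familiar device in worst-case scheduling [10]. Our lower bounds use the work-integral identity of [4, 5], which is related to Weber's prevailing charge argument [11].

## 4 Technical Overview

From now on, $c$ and $C$ denote positive constants that depend only on $k$, $\varepsilon$, and the size distribution. They may change from line to line. Constants hidden in $O(\cdot)$ depend only on $k$.

### 4.1 Stragglers

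We round each job's worst rank up to a grid of quantiles. As long as at least $k$ jobs are at or ahead of job $j$'s rounded priority, no job behind that priority is served. Once this condition fails, we call $j$ a *straggler*.

We do not bound the delay of any particular straggler. Instead, we observe that there are at most $k-1$ stragglers per grid value at any time. In the M/G/$k$, the number of grid values we need is of order
$$L=\log\frac1{1-\rho}.$$

**Proposition 4.1.** *If $\mathbf E[X^2]<\infty$ and $\rho\in[1/2,1)$, then for all $\varepsilon>0$,*
$$\mathbf E[(Q-T^{\pi\text{-}k})^+]\le\varepsilon\mathbf E[Q]+C,\qquad \mathbf E[T^{\pi\text{-}k}]\le(1+\varepsilon)\mathbf E[Q]+CL.$$

**Proposition 4.2.** *If $\mathbf E[X^2]<\infty$, then $\inf_\pi\mathbf E[T^{\pi\text{-}1}]/L\to\infty$ as $\rho\to1$.*

### 4.2 Replacing Poisson Arrivals with Random Sizes

With arbitrary arrivals, a little extra work can turn a short wait into a long one. However, arrival times cannot be tuned to the realized sizes. The fluctuations of the sizes make such near misses rare relative to the length of the queue.

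**Proposition 4.3.** *Under the assumptions of Theorem 3.2, for all $\varepsilon>0$,*
$$\mathbf E|\mathcal N^{\pi\text{-}k}(t)\triangle\mathcal Q(t)|\le\varepsilon\,\mathbf E|\mathcal N^{\pi\text{-}1}(t)|+C.$$

**Proposition 4.4.** *Let $X$ be regular with finite mean. For every finite arrival sequence, time $t$, and nonclairvoyant $\sigma$, the waiting set of Gittins$_\beta$ satisfies*
$$\mathbf E|\mathcal Q(t)|\le\beta\,\mathbf E|\mathcal N^\sigma(t)|.$$

### 4.3 From Intermediate Results to Main Results

*Proof of Theorem 3.1.* Proposition 4.1 with $k=1$ and Proposition 4.2 give $\inf_\pi\mathbf E[Q]/L\to\infty$. The term $CL$ is therefore at most $\varepsilon\mathbf E[Q]$ plus a constant, uniformly over policies and loads. The first claim follows, after rescaling $\varepsilon$, from
$$\mathbf E|T-Q|=\mathbf E[T]-\mathbf E[Q]+2\mathbf E[(Q-T)^+].$$
For the last claim, apply the first to $\pi$-$k$, $\pi$-$1$, and M-$\pi$-$1$, which share the same $Q$. ∎

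*Proof of Theorem 3.2.* Proposition 4.3 with $k=1$ and $\varepsilon=1/2$ gives $\mathbf E|\mathcal N^{\pi\text{-}1}(t)|\le2\mathbf E|\mathcal Q(t)|+C$. Substitute this into Proposition 4.3 for general $k$ and rescale $\varepsilon$. ∎

*Proof of Theorem 3.3.* Part (b) follows from Theorem 3.2 and Proposition 4.4. For (a), apply Proposition 4.4 conditionally on the Poisson arrival times, with $\sigma$ equal to Gittins-1. Averaging over time and using Little's law gives $\mathbf E[Q]\le\beta\,\mathbf E[T^{\text{Gittins-}1}]$. Now apply Theorem 3.1. ∎

## 5 Sample-Path Bounds

We first show that a job cannot leave much before its waiting time ends.

**Lemma 5.1.** *Suppose that under $\pi$-$k$, job $j$ is in service with rank $w_j$ at time $\theta$. Let $l$ attain the maximum in $W_j(w_j)$. Then*
$$V_j^{w_j}(\theta+)\le(k-1)\max\{X_i:i\ge l,\ i\ne j,\ t_i\le\theta\},$$
*where $\max\emptyset=0$. In particular, $\theta\ge t_j+Q_j$ when $k=1$, so $\mathcal Q(t)\subseteq\mathcal N^{\pi\text{-}1}(t)$.*

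*Proof.* Count the first $z_i(w_j)$ units of each job with $l\le i<j$, and the first $y_i(w_j)$ units of each job $i>j$ with $t_i\le\theta$. The counted work totals $V_j^{w_j}(\theta+)+\theta-t_l$, and none of it arrives before $t_l$. So at least $V_j^{w_j}(\theta+)$ of it remains at time $\theta$. Every job with counted work remaining has priority over $j$. Since $j$ is in service, there are at most $k-1$ such jobs. ∎

For the other direction, fix $j$ and $r\ge w_j$. A job $i$ in the system is *$(j,r)$-relevant* if its rank is less than $r$, or if its rank equals $r$ and $i\le j$. Relevant jobs have priority over all others, and $j$ is relevant throughout its stay. A time is *$(j,r)$-crowded* if at least $k$ jobs are relevant.

**Lemma 5.2.** *Suppose every time in $[t_j,u)$ is $(j,r)$-crowded. Then there are a time $s\le t_j$ and a set $K$ of at most $k$ jobs, each present just before $s$, such that all servers are busy during $[s,u)$ and, for all $v\in[t_j,u]$,*
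$$v-s\le\sum_{i<j,\ t_i\ge s}z_i(r)+X_j+\sum_{i>j,\ t_i<v}y_i(r)+\sum_{i\in K}\mathrm{serv}_i[s,v].\tag{5.1}$$
*Here $\mathrm{serv}_i[s,v]$ is the service that job $i$ receives during $[s,v]$.*

*Proof.* Let $s\le t_j$ be the earliest time such that all of $[s,t_j)$ is crowded. Let $K$ be the set of jobs in service just before $s$. Fewer than $k$ jobs are relevant just before $s$, so they all belong to $K$. Every other job present then is irrelevant and is not being served, so it is still irrelevant at time $s$.

During $[s,u)$, all servers work on relevant jobs, so irrelevant jobs stay irrelevant. All service therefore goes to $K$, to $j$, or to another job that arrives at or after $s$ and has not reached its cutoff. ∎

Next we construct the grid. For $h\ge1$, let
$$g_h=\inf\{g:\mathbf P(w>g)\le(1+\varepsilon)^{-h}\}.$$
Let $H_j=\min\{h:w_j\le g_h\}$, and define the *rounded worst rank* $\hat w_j=g_{H_j}$.

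**Lemma 5.3.** *We have $\mathbf P(H>h)\le(1+\varepsilon)^{-h}$. For every nondecreasing $f\ge0$,*
$$\mathbf E[f(\hat w)]\le(1+\varepsilon)\mathbf E[f(w)].$$

*Proof.* By the definition of $g_h$,
$$\mathbf P(w>g_h)\le(1+\varepsilon)^{-h}\le\mathbf P(w\ge g_h).$$
This gives the first claim. For the second, fix $x\ge0$. If no $h$ has $f(g_h)>x$, then $\mathbf P(f(\hat w)>x)=0$. Otherwise, take the least such $h$. Then
$$\mathbf P(f(\hat w)>x)=\mathbf P(H\ge h)\le(1+\varepsilon)^{1-h}\le(1+\varepsilon)\mathbf P(f(w)>x).$$
Integrate over $x$. ∎

Job $j$ is a *straggler* at time $t$ if it is present at $t$ and some time in $[t_j,t]$ is not $(j,\hat w_j)$-crowded.

**Lemma 5.4.** *At any time, at most $k-1$ stragglers share the same value of $\hat w$. This holds for any rounding with $\hat w_j\ge w_j$.*

*Proof.* Among the stragglers with a given value, let $j$ have the largest index. Consider a time in $[t_j,t]$ that is not $(j,\hat w_j)$-crowded. All of these stragglers are present and relevant at that time, so there are fewer than $k$ of them. ∎

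## 6 Poisson Arrivals

Throughout this section, $\mathbf E[X^2]<\infty$. We choose units so that $\mathbf E[X]=1$, which makes $\lambda=\rho$. Let
$$\eta(m)=\mathbf E[X^2\mathbf 1(X>m)].$$

### 6.1 Stability and Basic Estimates

**Lemma 6.1.** *If $\rho<1$, the empty state of $\pi$-$k$ is positive recurrent, and the steady-state work has finite mean.*

*Proof.* Let $U$ be the total remaining work, and let $F$ be $U^2$ plus $k$ times the sum of squared remaining sizes. Service decreases $F$ at rate at least $2U$. The first term provides this when all servers are busy, and the second provides it otherwise, since then every job is in service. Arrivals increase $F$ at expected rate $2\rho U+(k+1)\lambda\mathbf E[X^2]$.

Starting from empty, every time average of $\mathbf E[U]$ is therefore at most
$$u_0=\frac{(k+1)\lambda\mathbf E[X^2]}{2(1-\rho)}.$$
If $U\le2u_0$ and nothing arrives for $2ku_0$ time, the system empties. So the expected long-run fraction of time spent empty is positive, and the regeneration cycles have finite mean. The bound $u_0$ passes to the steady state by truncation and monotone convergence. ∎

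The single-server systems are empty whenever $\pi$-$k$ is, so they regenerate along with it.

We may assume $\varepsilon\le1/(2k)$. Fix a threshold $r$ and omit it from the notation. We have $1\le A\le B$. If $B\ge2$, then $\lambda\mathbf E[z]\ge1/2$, so $\tau\ge1/8$. Hence
$$AB\le8q+4.\tag{6.1}$$
Set
$$m=\varepsilon B,\qquad\kappa=\varepsilon/B,\qquad e=m+2\eta(m)/\kappa.$$
Finite variance gives $\eta(\varepsilon B)\le\varepsilon^2/2$ once $B$ exceeds a constant, and then $e\le2\varepsilon B$. For smaller $B$, the product $Ae$ is bounded. Together with (6.1), this gives
$$Ae\le16\varepsilon q+C.\tag{6.2}$$

### 6.2 Proof of Proposition 4.1

Let the tagged job $j$ arrive at time $0$, and write $T$ for its response time.

**Leaving early.** Condition on the type of $j$ and take $r=w_j$. Let $\theta\le T$ be the first time $j$ is served at rank $w_j$. Let $l$ be the largest maximizer in $W_j(r)$.

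Then $-t_l$ is the elapsed busy period in the queue with sizes $z_i(r)$, taken as zero if that queue is idle. Its mean is $\tau B^2$. Also, $\mathbf E[Q]=\tau AB\le\tau B^2$.

Let $X^*$ be the largest size among jobs other than $j$ that arrive in $[t_l,Q]$. Then
$$X^*\le m+\kappa(Q-t_l)+\sum_{i\ne j}(X_i-m-\kappa|t_i|)^+.$$
The last sum has mean $\lambda\mathbf E[((X-m)^+)^2]/\kappa\le\eta(m)/\kappa$. Therefore $\mathbf E[X^*]\le e+2\varepsilon\tau B$.

On the event $\theta<Q$, the strong Markov property shows that $Q-\theta$ is a busy period with conditional mean $A\,V_j^r(\theta+)$. By Lemma 5.1 and (6.2),
$$\mathbf E[(Q-T)^+]\le(k-1)A\,\mathbf E[X^*]\le O(\varepsilon)q+C.$$
Averaging over the type and rescaling $\varepsilon$ proves the first bound.

**Leaving late.** Let $h^*=\lceil2L/\log(1+\varepsilon)\rceil$, and modify the rounding by setting $\hat w_i=\infty$ whenever $H_i>h^*$. This has probability at most $(1-\rho)^2$. Since $q(\infty)\le\mathbf E[X^2]/(1-\rho)^2$, Lemma 5.3 gives
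$$\mathbf E[q(\hat w)]\le(1+\varepsilon)\mathbf E[Q]+C.\tag{6.3}$$
Call the jobs sharing a value of $\hat w$ a *band*. There are at most $CL$ bands.

Let $u_j$ be the infimum of the times at which $j$ has either completed or become a straggler. By Lemma 5.4 and Little's law, the tagged job satisfies
$$\mathbf E[T-u_j]\le CL.\tag{6.4}$$
All servers are busy during $[0,u_j)$. So $u_j$ is at most a single-server busy period started by the work present at time $0$, and it has finite mean.

It remains to bound $\mathbf E[u_j]$. Fix a band with value $r$ and probability $p>0$, and let $\alpha=\kappa/(\lambda p)$. For each job $j$ of the band, Lemma 5.2 gives an interval $I_j=[s_j,u_j]$ and a set $K_j$. Let $\nu(I)$ count the band's arrivals in an interval $I$.

A large job may belong to many of the sets $K_j$, but it cannot receive much service in too many of the intervals $I_j$. Say that $i\in K_j$ is *heavy for $j$* if
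$$\mathrm{serv}_i(I_j)>m+\alpha\,\nu(I_j).$$
This requires $X_i>m$. We claim that $i$ is heavy for at most $2X_i/\alpha$ jobs of the band.

The proof is the covering argument behind the Hardy–Littlewood maximal inequality. The intervals $I_j$ for which $i$ is heavy form a finite family. Choose a subfamily with the same union that covers each point at most twice. Summing the defining inequality over this subfamily shows that the union contains at most $2X_i/\alpha$ arrivals of the band. Since $t_j\in I_j$, the claim follows.

Let $Z_j$ be the total size of the jobs that are heavy for $j$. Summing the claim over a regeneration cycle and using Wald's identity gives
$$\mathbf E[Z_j\mid\hat w_j=r]\le\frac{2\eta(m)}{p\alpha}\le\frac{2\eta(m)}\kappa.$$
By the definition of heavy,
$$\sum_{i\in K_j}\mathrm{serv}_i(I_j)\le km+k\alpha\,\nu(I_j)+Z_j.\tag{6.5}$$

We absorb the middle term by inflating the band's jobs. Let
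$$\tilde y_i=y_i+k\alpha\mathbf 1(\hat w_i=r),\qquad\tilde z_i=z_i+k\alpha\mathbf 1(\hat w_i=r).$$
This adds load $k\kappa=k\varepsilon/B\le k\varepsilon/A$. Let $\tilde W$ be the stationary work in the single-server queue with sizes $\tilde z_i$. The inequality $(x+x')^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)x'^2$ and the Pollaczek–Khinchine formula give
$$\mathbf E[\tilde W]\le\frac{1+\varepsilon}{1-k\varepsilon}\Big(\tau B+\frac{k^2\alpha}2\Big).$$
For the tagged job, (5.1) and (6.5) imply
$$u_j\le\tilde W+X_j+k\alpha+km+Z_j+\sum_{0<t_i\le u_j}\tilde y_i.$$

Since $u_j$ is an integrable stopping time, Wald's identity applies to the last sum. This step does not require $Z_j$ to be independent of future arrivals. We obtain
$$
\begin{aligned}
\mathbf E[u_j\mid\hat w_j=r]&\le\frac A{1-k\varepsilon}\Big(\mathbf E[\tilde W]+\mathbf E[X\mid\hat w=r]+k\alpha+ke\Big)\\
&\le(1+O(\varepsilon))q+2A\,\mathbf E[X\mid\hat w=r]+O(A\alpha)+C,
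\end{aligned}
$$
where the second line uses (6.2).

Multiply by $p$ and sum over the bands. Since $pA\alpha\le\varepsilon/\lambda\le1$, the terms $O(A\alpha)$ contribute at most $CL$. By (6.1),
$$2\mathbf E[XA(\hat w)]\le\varepsilon\mathbf E[A(\hat w)^2]+\mathbf E[X^2]/\varepsilon\le8\varepsilon\mathbf E[q(\hat w)]+C.$$
Together with (6.3) and (6.4), this yields $\mathbf E[T]\le(1+O(\varepsilon))\mathbf E[Q]+CL$. Rescale $\varepsilon$. ∎

### 6.3 Proof of Proposition 4.2

Let $U_x$ be the total remaining work of jobs whose remaining size is at most $x$. The number of jobs present equals $\int_0^\infty U_x\,x^{-2}\,dx$. Under any schedule, $U_x$ is at least the work in a single-server queue fed only by jobs of original size at most $x$. By Little's law,
$$\mathbf E[T]\ge\int_0^\infty\frac{\mathbf E[X^2]-\eta(x)}{2x^2\,(1-\rho+\eta(x)/x)}\,dx.$$
Given $\delta>0$, choose $x_0>0$ with $\eta(x_0)\le\min\{\delta,\mathbf E[X^2]/2\}$. For $x_0\le x\le\delta/(1-\rho)$, the integrand is at least $\mathbf E[X^2]/(8\delta x)$. Hence
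$$\liminf_{\rho\to1}\ \inf_\pi\frac{\mathbf E[T^{\pi\text{-}1}]}L\ge\frac{\mathbf E[X^2]}{8\delta}.$$
Let $\delta\to0$. ∎

## 7 Arbitrary Arrivals

This section proves Proposition 4.3. Fix $t$, let jobs $1,\dots,n$ be those that arrive by time $t$, and set $t_{n+1}=t$. The *depth* of job $j$ is $d_j=n+1-j$. We omit the argument $t$ and assume $\varepsilon\le1/2$. Expanding the definitions gives
$$G_j^r=\max_{l\le j}\ \min_{j<v\le n+1}\Big(\sum_{l\le i<j}z_i(r)+\sum_{j<i<v}y_i(r)-(t_v-t_l)\Big).\tag{7.1}$$

### 7.1 Near Misses Are Rare

We need a multiplicative form of anticoncentration, because the usual additive error is not summable over jobs. The reduction to fair coins below is standard in Littlewood–Offord theory.

**Lemma 7.1.** *Let $\Sigma$ be a sum of $m$ i.i.d. copies of $\xi$. Suppose that two independent copies satisfy $\mathbf P(|\xi-\xi'|\ge\gamma)\ge\gamma>0$. Then for all real $x$ and all $\delta\ge1$,*
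$$\mathbf P(\Sigma\ge x)\le(1+\varepsilon)\,\mathbf P(\Sigma>x+\delta)+C\exp(-cm/\delta^2),$$
*where $c$ and $C$ depend only on $\gamma$ and $\varepsilon$.*

*Proof.* Generate each summand by drawing two copies and choosing one with a fair coin. Let $m'$ be the number of pairs that differ by at least $\gamma$. Except with probability $\exp(-\gamma m/8)$, we have $m'\ge\gamma m/2$.

Condition on all pairs and on the coins of the other pairs. Let $J$ count how many of the remaining $m'$ coins choose the larger value. Set
$$g=\lfloor\delta/\gamma\rfloor+1,\qquad \zeta=\frac{\log(1+\varepsilon)}{8g}.$$
We may assume $g\le\zeta\gamma m/4$. Otherwise $m/\delta^2$ is bounded, and the lemma holds for large $C$. Thus $g\le\zeta m'/2$.

Switching $g$ uniformly chosen coins from the smaller value to the larger raises $\Sigma$ by more than $\delta$. It also maps the uniform distribution on $\{J=i\}$ to the uniform distribution on $\{J=i+g\}$. So, whenever $i+g\le m'$,
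$$\mathbf P(\Sigma\ge x\mid J=i)\le\mathbf P(\Sigma>x+\delta\mid J=i+g).$$
If $i\le(1+\zeta)m'/2$, then
$$\frac{\mathbf P(J=i)}{\mathbf P(J=i+g)}\le\Big(\frac{1+2\zeta}{1-2\zeta}\Big)^g\le(1+8\zeta)^g\le1+\varepsilon.$$
By Hoeffding's inequality, the larger values of $J$ have total probability at most $\exp(-\zeta^2m'/2)$. Sum over $i$. ∎

Let $\delta_j=d_j^{2/5}$, and define
$$\mathcal Q^+=\{j:G_j^{\hat w_j}\ge-\delta_j\},\qquad\mathcal Q^-=\{j:G_j^{w_j}>\delta_j\},$$
using the rounding of Lemma 5.3. Then $\mathcal Q^-\subseteq\mathcal Q\subseteq\mathcal Q^+$.

**Lemma 7.2.** $\mathbf E|\mathcal Q^+|\le(1+O(\varepsilon))\,\mathbf E|\mathcal Q^-|+C$.

*Proof.* Fix $r\ge g_1$. With probability at least $p_0=\varepsilon/(1+\varepsilon)$, a job has $w\le r$, in which case $z(r)=X$. For two independent jobs,
$$\mathbf P(|z(r)-z'(r)|\ge\gamma)\ge p_0^2-\mathbf P(|X-X'|<\gamma).$$
Because $X$ is atomless, Lemma 7.1 applies to $z(r)$ with a value of $\gamma$ that depends on neither $r$ nor $\pi$.

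For $j<j'\le n$, let
$$\Psi=\max_{l\le j}\ \min_{j'<v\le n+1}\Big(\sum_{l\le i<j}z_i(r)+\sum_{j'<i<v}y_i(r)-(t_v-t_l)\Big).$$
This is independent of jobs $j,\dots,j'$. By (7.1),
$$G_j^r\le\Psi+\sum_{j<i\le j'}z_i(r),\qquad G_{j'}^r\ge\Psi+\sum_{j\le i<j'}z_i(r).\tag{7.2}$$
The two right-hand sides have the same distribution.

Write $\varphi(d_j)=\mathbf P(G_j^r>\delta_j)$, with $\varphi(d)=0$ for $d>n$. By (7.2), $\varphi$ is nonincreasing. Now take $j'=j+\lfloor\varepsilon d_j\rfloor$, which has depth $\lceil(1-\varepsilon)d_j\rceil$. Applying Lemma 7.1 conditionally on $\Psi$, with $\delta=2\delta_j$, gives
$$\mathbf P(G_j^r\ge-\delta_j)\le(1+\varepsilon)\,\varphi(\lceil(1-\varepsilon)d_j\rceil)+C\exp\big(-c\lfloor\varepsilon d_j\rfloor/d_j^{4/5}\big).$$
This also holds trivially when $j'=j$. The error terms are summable. Since $\varphi$ is nonincreasing, comparison with an integral gives $\sum_d\varphi(\lceil(1-\varepsilon)d\rceil)\le\sum_d\varphi(d)/(1-\varepsilon)$. Thus
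$$\sum_j\mathbf P(G_j^r\ge-\delta_j)\le\frac{1+\varepsilon}{1-\varepsilon}f(r)+C,\qquad\text{where }f(r)=\sum_j\mathbf P(G_j^r>\delta_j).$$

Recall that $G_j^r$ is independent of job $j$'s type. Averaging the left-hand side over $r$ distributed as $\hat w$ therefore gives $\mathbf E|\mathcal Q^+|$. Likewise, $\mathbf E[f(w)]=\mathbf E|\mathcal Q^-|$. The function $f$ is nondecreasing, so Lemma 5.3 finishes the proof. ∎

### 7.2 Large or Old Jobs Require a Long Queue

Call job $i$ *exposed* if, in at least one of $\pi$-$k$ and $\pi$-$1$, the capacity left unused during $[t_i,t]$ is at most $2kX_i$.

While job $i$ is present, capacity goes unused only when $i$ is in service. So at most $kX_i$ goes unused during its stay. In particular, every job present at time $t$ in either system is exposed.

Let $D$ be the largest depth of an exposed job, or $0$ if there is none. Let
$$Y=\max\big(\{1,\ D^{1/9}\}\cup\{X_i:i\text{ exposed}\}\big).$$

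**Lemma 7.3.** $\mathbf E[Y^{5/2}]\le\varepsilon\,\mathbf E|\mathcal N^{\pi\text{-}1}|+C$.

*Proof.* For $1\le d\le n$, let
$$P_d=\max_{l:\ d_l\ge d}\Big(\sum_{l\le i\le n}X_i-(t-t_l)\Big).$$
This is at most the work $U$ in $\pi$-$1$ at time $t$. It equals the total size of the last $d$ jobs plus a term independent of those sizes.

We claim that $P_D\ge-4kY$ when $D\ge1$. Let $i$ be the job of depth $D$, and consider a system in which it is exposed. Let $s\le t_i$ be the earliest time such that all servers are busy during $[s,t_i)$. Then at most $2kY$ capacity goes unused in $[s,t]$.

Fewer than $k$ jobs are present just before $s$. For each such job $i'$, the capacity unused in $[t_{i'},t]$ is at most $kX_{i'}+2kY$. If $X_{i'}\ge2Y$, then $i'$ would be exposed, contradicting the definition of $Y$. So these jobs have total size at most $2kY$. Accounting for all capacity in $[s,t]$ gives
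$$t-s\le4kY+\sum_{l\le n,\ t_l\ge s}X_l,$$
which proves the claim.

We now bound $\mathbf E[Y^{5/2}]$ according to which term attains the maximum in $Y$. The term $1$ contributes at most $1$.

If $Y=X_i$ for an exposed job $i$, then $d_i\le X_i^9$. This case contributes at most
$$\sum_{d\ge1}\mathbf E[X^{5/2}\mathbf 1(X^9\ge d)]\le\mathbf E[X^{23/2}]<\infty.$$

If $Y=D^{1/9}\in[2^h,2^{h+1})$, the claim gives $P_{2^{9h}}\ge-8k2^h$. Apply Lemma 7.1 with $\xi=X$, $m=2^{9h}$, and $\delta=8k2^h+2^{4h}$. It shows that this event has probability at most
$$2\mathbf P(U>2^{4h})+C\exp(-c2^h).$$

Multiplying by $2^{5(h+1)/2}$, summing over $h\ge0$, and adding the other cases yields
$$\mathbf E[Y^{5/2}]\le C+C\,\mathbf E[U^{5/8}].$$
Finally, $U\le NY$, where $N=|\mathcal N^{\pi\text{-}1}|$. Two uses of Young's inequality give
$$C(NY)^{5/8}\le\frac\varepsilon2N+C'Y^{5/3}\le\frac\varepsilon2N+\frac12Y^{5/2}+C''.$$
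Since $n$ is finite, $\mathbf E[Y^{5/2}]$ is finite, and we may rearrange. ∎

### 7.3 Proof of Proposition 4.3

We establish two sample-path implications.

*If $G_j^{w_j}>kY$, then $j\in\mathcal N^{\pi\text{-}k}$.* Let $l$ attain the maximum in $W_j(w_j)$. For every $v\in[t_l,t]$, at least $v-t_l$ work arrives in $[t_l,v)$. This follows from the choice of $l$ when $v\le t_j$, and from $G_j^{w_j}>0$ otherwise. So $\pi$-$1$ never idles in $[t_l,t]$, and jobs $l,\dots,n$ are all exposed. If $j$ had completed under $\pi$-$k$, Lemma 5.1 would give $G_j^{w_j}\le(k-1)Y$.

*If $j\in\mathcal N^{\pi\text{-}k}$ is not a straggler, then $G_j^{\hat w_j}\ge-(k+1)Y$.* Apply Lemma 5.2 with $r=\hat w_j$ and $u=t$. No capacity goes unused in $[s,t]$, so $j$ and the jobs of $K$ are exposed. The first sum in (5.1) is at most $W_j(r)+t_j-s$. Hence $V_j^r(v)\ge-(k+1)Y$ for all $v\in[t_j,t]$.

At most $(2kY)^{5/2}$ jobs have $\delta_j<2kY$. By the two implications, every other job in $\mathcal N^{\pi\text{-}k}\triangle\mathcal Q$ is a straggler or lies in $\mathcal Q^+\setminus\mathcal Q^-$.

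By Lemma 5.4, the number of stragglers is at most
$$k\max_{j\in\mathcal N^{\pi\text{-}k}}H_j\le kY+k\sum_jH_j\mathbf 1(H_j^9>d_j).$$
The last sum has mean at most $\mathbf E[H^{10}]\le C$, by Lemma 5.3. Since $Y\ge1$, we conclude that
$$\mathbf E|\mathcal N^{\pi\text{-}k}\triangle\mathcal Q|\le\mathbf E|\mathcal Q^+|-\mathbf E|\mathcal Q^-|+O(1)\,\mathbf E[Y^{5/2}]+C.$$
Apply Lemmas 7.2 and 7.3, use $\mathcal Q^-\subseteq\mathcal N^{\pi\text{-}1}$, and rescale $\varepsilon$. ∎

## 8 A Lower Bound for Nonclairvoyant Scheduling

We use the single-job work-integral identity [4, 5]. Let $S_r(a)$ be the service that a job of age $a$ needs until it completes or its Gittins rank exceeds $r$. The identity states that $\int_0^\infty\mathbf E[S_r(a)\mid X>a]\,r^{-2}\,dr=1$. Exchanging the order of integration, it reads
$$\mathbf E\left[\int_a^X\frac{db}{\max_{v\in[a,b]}r^{\mathrm G}(v)}\ \middle|\ X>a\right]=1.\tag{8.1}$$

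*Proof of Proposition 4.4.* Let $R$ be the rank function of M-Gittins$_\beta$. Call an age a *boundary* if it is $0$ or a jump point of $R$. At a boundary $a$, continuity gives $r^{\mathrm G}(a)=\max_{b\le a}r^{\mathrm G}(b)$. Define
$$\Phi(a)=\int_a^X\frac{db}{R(b)}.$$
By (8.1), $\mathbf E[\Phi(a)\mid X>a]$ is at most $1$ at every age, and at least $1/\beta$ at a boundary.

In any schedule, let $a_j$ be the age of job $j$ at time $t$. Summing over the jobs present,
$$\sum_j\Phi_j(a_j)=\int_0^\infty\frac1{r^2}\sum_j(z_j(r)-a_j)^+\,dr.\tag{8.2}$$
Single-server M-Gittins$_\beta$ reduces the inner sum at rate $1$ whenever it is positive. It therefore minimizes (8.2) on every sample path.

Under a nonclairvoyant policy, given the history up to $t$, a job present at age $a$ has size distributed as $X$ conditioned on $X>a$. So under $\sigma$, the mean of (8.2) is at most $\mathbf E|\mathcal N^\sigma(t)|$.

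Now consider single-server M-Gittins$_\beta$. For each job present, let $b_j$ be the first boundary at or after $a_j$, or $\infty$ if there is none. Discarding the part of $\Phi_j(a_j)$ before $b_j$ shows that the mean of (8.2) is at least
$$\frac1\beta\sum_j\mathbf P(j\text{ is present at }t,\ X_j>b_j).$$
If $j\in\mathcal Q(t)$, then by Lemma 5.1 it is present and has not yet been served at its worst rank. This implies $X_j>b_j$. The last display is therefore at least $\mathbf E|\mathcal Q(t)|/\beta$. ∎

## 9 Conclusion

We have shown that when queues are long, the first-order behavior of a rank policy depends neither on the fixed number of servers nor on the dips in its rank function. This holds for Poisson arrivals with finite-variance sizes (Theorem 3.1), and for arbitrary arrivals with atomless sizes of finite twelfth moment (Theorem 3.2). In these settings, designing a multiserver rank policy reduces to designing a monotonic single-server one.

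Several questions remain. Our errors are measured against the overall mean, so they say little about job classes that contribute a vanishing share of it. We have not optimized the moment condition in Theorem 3.2, nor the dependence of the constants on $k$. Finally, with infinite variance the mean response time can be of order $L$ [1], which is the order of our straggler bound. That case needs a different argument.
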